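# The Price of Sharding Muon: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When a weight matrix is split across workers, Muon's orthogonalization needs communication that coordinate-wise optimizers avoid. We determine how much, up to a subpolynomial factor, for deterministic methods.

Let the matrix have $d$ entries and $n$ column shards, and let the optimizer broadcast $b$ bits per round on average. Unrestricted Muon finds an $\varepsilon$-stationary point of a spectrally smooth function in $O(T)$ rounds, where $T=L\Delta/\varepsilon^2$. Existing worst-case guarantees give $T\min\{n,d/b\}$ rounds, so the savings in each round are cancelled by extra rounds. We show that the correct answer is
$$T\cdot\min\{n,(d/b)^{2/3}\}.$$
The upper bound comes from **Peel-Muon**, which steps along an error buffer and communicates only scalars and the rank-one pieces removed from that buffer. The lower bound holds in polynomial dimension for every deterministic protocol with finite-precision queries, even if local computation and communication to the server are free.

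## 1 Introduction

Muon (Jordan et al., 2024) replaces a gradient matrix by its polar factor. It is steepest descent in the spectral norm, and with exact gradients its rate does not depend on the size of the matrix (Kovalev, 2025; Pethick et al., 2025). Each entry of the polar factor, however, depends on the whole gradient.

### 1.1 Sharded Training

We consider the problem
$$\min_{X\in\mathbb R^{r\times r'}}f(X),\qquad r\le r',\quad d:=rr',$$
where $f$ may be nonconvex. The entries of $X$ are partitioned among $n$ workers, and backpropagation gives each worker the matching shard of the gradient. We write $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_2$ for the spectral, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector.

### 1.2 Communication: the Cost of Orthogonalization

Gruntkowska et al. (2025) ask whether Muon can be distributed efficiently while keeping its benefits, and they name sharding as an obstacle. Their method, EF21-Muon, accepts compressors that contract in the nuclear norm, such as the truncated SVD. Applied to sharded training, rank-$r/N$ messages are about $N$ times shorter, but the guaranteed number of rounds is $N$ times larger.

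MuonBP (Khaled et al., 2025) orthogonalizes globally once every $N$ rounds. Its worst-case guarantee has the same trade-off until $N$ reaches $n$. In neither case does the bound on total communication improve.

### 1.3 Closing the Gap

We therefore ask:

> *How many rounds does optimization in Muon's geometry need when the optimizer may communicate $b$ bits per round?*

Our **contributions** are as follows.

1. **A method with a net saving.** Peel-Muon cuts communication per round by a factor $N$ and uses $O(N^{2/3})$ times as many rounds. Total communication falls by a factor of order $N^{1/3}$. This holds for every sharding, with no low-rank assumption (Theorem 2).
2. **A matching lower bound.** No deterministic protocol has a better exponent (Theorem 5). We assume nothing about the form of the messages or of the updates.
3. **The full trade-off.** Peel-Muon is nearly optimal for $b\ge d/n^{3/2}$. Below this threshold, orthogonalizing each shard separately is nearly optimal (Corollary 6).

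**Table 1.** Worst-case guarantees with exact gradients, up to constants and word length. Here $T=L\Delta/\varepsilon^2$, and $\eta>0$ is arbitrary. The last row also omits logarithms.

| Method | Bits per round | Rounds | Total bits |
|---|---|---|---|
| Muon | $d$ | $T$ | $dT$ |
| Blockwise Muon | $0$ | $nT$ | $0$ |
| EF21-Muon, truncated SVD | $d/N$ | $NT$ | $dT$ |
| MuonBP, period $N\le n$ | $d/N$ | $NT$ | $dT$ |
| **Peel-Muon** | $d/N$ | $N^{2/3}T$ | $dT/N^{1/3}$ |
| **Any deterministic method** | $d/N$ | $\ge T\min\{n,N^{2/3}\}^{1-\eta}$ | |

### 1.4 Outline

Section 2 defines the model, Section 3 presents the algorithm, and Section 4 states the results. Related work is discussed in Appendix A, and the proofs are in Appendices B and C.

## 2 Background

**Muon.** If $G=P\Sigma Q^\top$ is a compact SVD, put $\operatorname{polar}(G)=PQ^\top$. This matrix maximizes $\langle G,U\rangle$ over $\|U\|\le1$, and the maximum is $\|G\|_\star$. Without momentum, Muon iterates $X^{k+1}=X^k-t\operatorname{polar}(\nabla f(X^k))$.

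**Sharded methods.** We count only the communication that the optimizer adds to the gradient computation.

**Definition 1.** A *$(K,b)$-method* starts at $0$ and runs for at most $K$ rounds. Each round has three steps.

1. The workers jointly query a point, and each receives its shard of the gradient there.
2. A server sees the query, the function value and the whole gradient at no cost. It broadcasts a prefix-free message.
3. Each worker computes its shard of the next query as an arbitrary measurable function of the broadcasts and of its own gradient shards.

At most $Kb$ bits are broadcast in total, where $b\ge1$ is an integer. Query entries lie in $2^{-w}(\varepsilon/L)\mathbb Z$ for a precision parameter $w\ge1$. The method *succeeds* if some query $X$ satisfies $\|\nabla f(X)\|_\star\le\varepsilon$.

The server can simulate all-reduce and all-gather operations, so lower bounds in this model apply to them. Finite precision prevents workers from sending unbounded information through the digits of their queries.

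## 3 Stepping Along the Error Buffer

Error feedback adds gradients to a buffer, extracts a compressible part, and updates the model with that part. Under sharding, the buffer is already stored where it is needed, so stepping along it is free. The difficulty is that its spectral norm may be large. We use communication to remove the directions responsible.

Fix $\frac14$-nets of the unit spheres of $\mathbb R^r$ and $\mathbb R^{r'}$, of sizes at most $9^r$ and $9^{r'}$. For every $U$ they contain vectors $y,z$ with $y^\top Uz\ge\|U\|/2$ (Vershynin, 2018, Chapter 4).

> **Algorithm 1: Peel-Muon**
>
> **Parameters:** alignment $\delta\in(0,\frac1{32}]$, radius $t=\delta\varepsilon/(2L)$, epoch length $E=\lfloor1/(4\delta)\rfloor$, and $X^0=0$.
>
> For $k=0,1,\dots$:
> 1. Obtain a gradient $G^k$ at $X^k$. Stop if $\|G^k\|_\star\le7\varepsilon/8$.
> 2. If $E$ divides $k$, set $U=0$.
> 3. **Align.** If $\langle G^k,U\rangle<\delta\varepsilon$, broadcast a scalar $\lambda>0$ with $\langle G^k,U+\lambda G^k\rangle\in[\delta\varepsilon,2\delta\varepsilon]$, and set $U\leftarrow U+\lambda G^k$.
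> 4. **Peel.** If $\|U\|>1$, broadcast net vectors with $y^\top Uz\ge\frac12$, set $U\leftarrow U-\frac14yz^\top$, and return to step 3.
> 5. Set $X^{k+1}=X^k-tU$.

Each worker applies these updates to its own entries.

- **Role of alignment.** A direction with alignment $\delta$ decreases $f$ by order $\delta^2\varepsilon^2/L$. The slowdown relative to Muon is therefore $\delta^{-2}$.
- **Role of peeling.** Building such a direction takes $O(\delta^2r)$ peels, which cost $O(\delta^2d)$ bits.
- **Role of the warm start.** The same budget of peels keeps the direction valid for a whole epoch, however the gradients change within it. The cost per round is thus $O(\delta^3d)$. Setting $\delta^3d\approx b$ gives the exponent $2/3$.

## 4 Convergence Results

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$.

Throughout, $T:=L\Delta/\varepsilon^2\ge1$.

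### 4.1 Upper Bound

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\log T\le r'$, and suppose that $\|G^k-\nabla f(X^k)\|_2\le\varepsilon/(32\sqrt r)$ for all $k$. For any sharding, Algorithm 1 stops after at most $4T/\delta^2$ steps at a point with $\|\nabla f(X^k)\|_\star\le\varepsilon$. It performs $O(\delta rT)$ peels and broadcasts
$$O\big(\delta dT+\delta^{-2}T\log(2rT)\big)\text{ bits}.$$
In particular, if $2^w\ge32d$ and $\log(2rT)\le b\le d$, there is a deterministic $(K,b)$-method that always succeeds, with
$$K=O\big(T(d/b)^{2/3}\big).$$

The error tolerance covers rounded queries and sufficiently accurate minibatch gradients.

**Remark 3 (No server is needed).** The proof uses only two facts about step 4: a peel has $y^\top Uz\ge\frac12$, and the loop ends with $\|U\|\le1$. A factor-two approximation of the top singular value therefore suffices. The power method finds one with high probability using logarithmically many all-reduces of vectors (Kuczyński and Woźniakowski, 1992). Step 3 needs only sums of scalars. The nuclear norm is used only to decide when to stop.

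**Remark 4 (Several layers).** For layers of equal shape and the norm $\max_i\|X_i\|$, apply the proof to the block-diagonal matrix and peel one layer at a time. Then $d$ is the total number of parameters, and each peel also names its layer.

### 4.2 Lower Bound

Let $r'=r$, let $n$ be a power of two dividing $r$, and give each worker $r/n$ consecutive columns. For $1\le b\le d$, put
$$S:=\min\{n,(d/b)^{2/3}\}.$$

**Theorem 5.** For every $\eta>0$ there is a constant $C$ with the following property. Suppose $r\ge Cw(K+S)^4$. If a deterministic $(K,b)$-method succeeds on every function satisfying Assumptions 1 and 2, then
$$T\le S^\eta(\log r)^C\Big(1+\frac KS\Big).$$

**Corollary 6 (Two-thirds law).** Suppose that $2^w\ge32d$, $\log(2rT)\le b\le d$, $r\ge16Cw(TS)^4$ and $T\ge2S^\eta(\log r)^C$. The least $K$ for which a deterministic $(K,b)$-method always succeeds satisfies
$$\frac{TS^{1-\eta}}{2(\log r)^C}\le K\le O(TS).$$

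For $b\ge d/n^{3/2}$, the optimal number of rounds and the total budget $B=Kb$ therefore obey $KB^2\approx d^2T^3$. For smaller $b$, communication gives at most a subpolynomial gain over blockwise orthogonalization.

**Idea of the proof.** Let $m\approx\sqrt S$. We use Gaussian gradients whose shards are correlated along a binary tree. With $m$ rounds of communication, the workers can reach alignment only about $1/m$ with such a gradient. An adversary can then keep the function value within about $1/m$ of zero for $m$ rounds, which is progress $1/m^2$ per round.

The main difficulty is that a method may return to an old gradient and spend its whole budget there. We handle this by repeatedly replacing the old part of the objective with a coarser interpolant. The interpolant preserves all previous answers and creates no reachable stationary point.

# Appendix

## A Related Work

**Error feedback.** The mechanism is due to Seide et al. (2014), and its EF21 form to Richtárik et al. (2021). Gruntkowska et al. (2025) extended it to general norms. They also observed that the sharp operator of the nuclear norm is a rank-one compressor, and our peel is a quantized step of this kind. Qian et al. (2026) and Smirnova and Kravatskiy (2026) continue this line for data-parallel training.

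**Sharded Muon.** Boreiko et al. (2025) orthogonalize blocks separately. Khaled et al. (2025) add periodic global steps, and Shen and Li (2026) trigger such steps adaptively. Systems such as DMuon (Chen et al., 2026) reorganize the exact computation.

The closest algorithm to ours is Dion (Ahn et al., 2025). It also subtracts low-rank pieces from a buffer and amortizes work across rounds. Dion steps along the orthonormalized piece it removes, whereas Peel-Muon steps along the remainder. We know of no published lower bound on the number of rounds in the model of Definition 1.

**Techniques.** The potential in Appendix B is that of the relaxation method (Agmon, 1954; Motzkin and Schoenberg, 1954). Garber and Kretzu (2022) use such a potential to amortize separation calls, and Braun et al. (2017) reuse approximate answers of linear minimization oracles.

The lower bound builds on resisting oracles (Nemirovski and Yudin, 1983), smoothing with growing offsets (Guzmán and Nemirovski, 2015), and zero-chains (Carmon et al., 2020). Lemma 10 performs a Whitney (1934) extension with the weights of Shepard (1968). Its logarithmic loss is in the spirit of Lee and Naor (2005).

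## B Proof of the Upper Bound

*Proof of Theorem 2.* The gradient error has nuclear norm at most $\varepsilon/32$, so the stopping point is $\varepsilon$-stationary.

**Step I: One comparator per epoch.** Let an epoch start in round $k_0$, and put $W=4\delta\operatorname{polar}(G^{k_0})$. Then $\|W\|\le\frac18$ and $\|W\|_2^2\le16\delta^2r$.

Within the epoch, $\|X^k-X^{k_0}\|\le Et\le\varepsilon/(8L)$, so $\|G^k-G^{k_0}\|_\star\le3\varepsilon/16$. Hence
$$\langle G^k,W\rangle\ge4\delta\Big(\frac78-\frac3{16}\Big)\varepsilon\ge2\delta\varepsilon.$$

**Step II: Counting peels.** Let $\Psi=\|U-W\|_2^2$. An alignment from $U$ to $U'$ changes $\Psi$ by $\lambda\langle G^k,U+U'-2W\rangle\le0$. A peel changes it by
$$-\tfrac12y^\top(U-W)z+\tfrac1{16}\le-\tfrac12\big(\tfrac12-\tfrac18\big)+\tfrac1{16}=-\tfrac18.$$
Initially $\Psi=\|W\|_2^2$. So an epoch contains at most $128\delta^2r$ peels, and $\|U\|_2\le2\|W\|_2\le8\delta\sqrt r$ throughout.

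**Step III: Descent.** At step 5 we have $\|U\|\le1$ and
$$\langle\nabla f(X^k),U\rangle\ge\delta\varepsilon-8\delta\sqrt r\cdot\frac{\varepsilon}{32\sqrt r}=\frac34\delta\varepsilon.$$
Assumption 2 gives
$$f(X^{k+1})\le f(X^k)-\tfrac34t\delta\varepsilon+\tfrac12Lt^2=f(X^k)-\frac{\delta^2\varepsilon^2}{4L}.\tag{1}$$
There are thus at most $4T/\delta^2$ steps, $O(T/\delta)$ epochs and $O(\delta rT)$ peels.

**Step IV: Counting bits.** A peel costs $O(r')$ bits. Smoothness and (1) give $\|\nabla f(X^k)\|_\star^2\le2L\Delta$. Before the method stops, we therefore have
$$7\varepsilon/(8\sqrt r)\le\|G^k\|_2\le3\varepsilon\sqrt T.$$
The admissible values of $\lambda\varepsilon/\delta$ then form an interval of length at least $1/(9T)$ inside $[0,O(r)]$. One of them can be encoded in $O(\log(2rT))$ bits. There is at most one alignment per round and one per peel, which proves the bit bound.

For the last claim, take $\delta=(b/d)^{1/3}/32$, and let $G^k$ be the exact gradient at the entrywise rounding of $X^k$. The error is at most $\sqrt d\,2^{-w}\varepsilon\le\varepsilon/(32\sqrt r)$, and the stopping test certifies the last query. The number of bits is $O(bT/\delta^2)$, so $K=O(T/\delta^2)$ suffices. ∎

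## C Proof of the Lower Bound

### C.1 Conventions

Put
$$H=\max\{3,\lceil3/\eta\rceil\},\qquad M=\lfloor S^{1/(2H)}\rfloor,\qquad m=M^H,\qquad\tau_\star=m^2/M^3.$$
Then
$$4^{-H}S\le m^2\le S\le n,\qquad b/r^2\le m^{-3}.\tag{2}$$

We write $A\lesssim A'$ if $A\le(\log r)^cA'$, where $c$ depends only on $H$. Constants in $O(\cdot)$ may also depend on $H$. We take $r$ large in terms of $H$. No constant depends on the method or on its run.

By repeating a query while a long message is sent, we may assume that the method broadcasts exactly $b$ bits in each of $2K$ rounds. Pad the run to $\bar K=\lceil2K/\tau_\star\rceil\tau_\star$ rounds. Then
$$r\ge w\max\{\bar K,m^2\}^4.\tag{3}$$
Denote the queries by $X_1,\dots,X_{\bar K}$, and let $V_k=\operatorname{span}\{X_1,\dots,X_k\}$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Where a second derivative does not exist, bounds on it refer to the pointwise Lipschitz constant of the gradient.

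The adversary maintains a growing pool of $O(\bar K^2)$ rank-one matrices. A matrix in their span is called *light*. All of the adversary's choices are made measurably.

**Lemma 7.** If $|\langle Z,X\rangle|\le p\|X\|$ on $V_k$, then some combination $u$ of at most $k+1$ rank-one matrices satisfies $\|u\|_\star\le p$ and $\langle u,X\rangle=\langle Z,X\rangle$ on $V_k$.

*Proof.* By the Hahn–Banach theorem, the functional has an extension of nuclear norm at most $p$. This extension is a convex combination of rank-one matrices of nuclear norm $p$. Apply Carathéodory's theorem in the dual of $V_k$. ∎

Whenever we use Lemma 7, we add its rank-one matrices to the pool.

### C.2 Hard Matrices

Place the workers at the leaves of a complete binary tree, with levels $l=0$ (the leaves) to $\bar l=\log_2n$ (the root). Fix $O(\bar K)$ indices $\alpha$, each with a prescribed *birth round*.

For every $\alpha$ and every node $\mu$, draw an independent standard Gaussian matrix $\Gamma_{\alpha,\mu}\in\mathbb R^{r\times r/n}$. Let $\Gamma_\alpha^l\in\mathbb R^{r\times r}$ have as its $j$-th shard the matrix at the level-$l$ ancestor of worker $j$. Define
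$$Z^\circ_\alpha=r^{-3/2}\sum_{l=0}^{\bar l}\Gamma_\alpha^l,\qquad Z^\circ c=\sum_\alpha c_\alpha Z_\alpha^\circ.$$

An *oracle* is any rule for answering queries. It need not come from a function. We call it *admissible* if both of the following hold.

- Its answer in round $k$ depends only on the matrices born by round $k$.
- Its gradient answer is $Z^\circ c+u$, where $c$ is supported on born indices and $(c,u)$ belongs to a fixed set of at most $2^{b_0}$ pairs, with $r\bar K^2\le b_0\lesssim r\bar K^2w$.

**Lemma 8.** Against any admissible oracle, the following hold together with probability at least $1/2$.

(a) For all $c$, $\|Z^\circ c\|_\star\lesssim|c|$. Moreover, $\|Z^\circ c+u\|_\star\ge|c|/12$ whenever $\operatorname{rank}u\le r^{2/3}$.

(b) If $\alpha$ is born in round $k$, then $|\langle Z_\alpha^\circ,X\rangle|\lesssim(\sqrt{\bar K}/r)\|X\|$ on $V_k$.

(c) If $I$ is an interval of $\tau$ rounds ending at round $k$, then on $V_k$
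$$\Big(\sum_{\alpha\text{ born in }I}\langle Z_\alpha^\circ,X\rangle^2\Big)^{1/2}\lesssim\frac{1+\sqrt{\tau/m}}m\,\|X\|.$$

*Proof.* (a) For a unit vector $c$, put $\Gamma^l=\sum_\alpha c_\alpha\Gamma_\alpha^l$. By standard Gaussian bounds, the estimates
$$\|\Gamma^0\|\le3\sqrt r,\qquad\|\Gamma^l\|_2\le2r\ \text{ for all }l,\qquad\langle Z^\circ c,\Gamma^0\rangle\ge\sqrt r/2\tag{4}$$
hold, with slack in the constants, with probability $1-e^{-\Omega(r)}$. An $r^{-10}$-net of unit vectors has size $e^{O(\bar K\log r)}$. By (3), with high probability (4) therefore holds for all unit $c$.

This gives $\|Z^\circ c\|_2\lesssim r^{-1/2}$, and hence the first claim. For the second, let $\Pi$ project onto the orthogonal complement of the column space of $u$. Then
$$\langle Z^\circ c+u,\Pi\Gamma^0\rangle\ge\frac{\sqrt r}2-\|Z^\circ c\|_2\cdot r^{1/3}\cdot3\sqrt r\ge\frac{\sqrt r}4,$$
while $\|\Pi\Gamma^0\|\le3\sqrt r$.

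(b) Let $X_{[\mu]}$ be the sum of the shards of $X$ below a node $\mu$ of level $l$. It has $r/n$ columns and spectral norm at most $2^{l/2}\|X\|$. There are $n2^{-l}$ nodes at level $l$, so
$$\sum_{\mu\text{ at level }l}\|X_{[\mu]}\|_2^2\le r\|X\|^2.\tag{5}$$
Now $\langle Z_\alpha^\circ,X\rangle=r^{-3/2}\sum_\mu\langle\Gamma_{\alpha,\mu},X_{[\mu]}\rangle$. The vectors $(X_{[\mu]})_\mu$ with $X\in V_k$ form a subspace of dimension at most $\bar K$, independent of $(\Gamma_{\alpha,\mu})_\mu$. The projection of this Gaussian vector onto the subspace has norm $\lesssim\sqrt{\bar K}$, except with probability $r^{-2}$. Combine this with (5) and take a union bound over $\alpha$.

(c) Condition on the matrices born before $I$. This fixes the run before $I$. Call the list of broadcasts and pairs $(c,u)$ during $I$ a *record*. There are at most $2^{\tau(b+b_0)}$ records.

Fix one record, without conditioning on its occurrence, and generate queries from it by the workers' rules. The query shards of worker $j$ are then functions of the $j$-th shards of the $Z_\alpha^\circ$ alone.

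Let $e_l(X)=(\langle\Gamma_\alpha^l,X\rangle)_{\alpha\text{ born in }I}$. The $\alpha$-th coordinate of $e_l(X)-e_{l+1}(X)$ is
$$\sum_{\mu\text{ at level }l}\big\langle\Gamma_{\alpha,\mu}-\Gamma_{\alpha,\operatorname{parent}(\mu)},\,X_{[\mu]}\big\rangle.$$
Consider first the terms in which $\mu$ is a left child. Condition on the sums $\Gamma_{\alpha,\mu}+\Gamma_{\alpha,\operatorname{parent}(\mu)}$ for these $\mu$, and on all node matrices that do not occur in the sums. This determines the query shards of every worker below such a $\mu$. The corresponding differences still have independent $N(0,2)$ entries.

As in (b), the left children therefore contribute a vector of norm at most $\sqrt{2r}\,\|X\|\,Q$, simultaneously for all $X\in V_k$. Here $Q^2$ is chi-squared with $O(\bar K^2)$ degrees of freedom. Right children are treated in the same way.

Gaussian concentration and a union bound over records, levels, sides and intervals give $Q\lesssim\sqrt{\tau(b+b_0)}$ with high probability. In particular, this holds for the record that actually occurs.

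At the root, $\Gamma^{\bar l}$ has rank at most $r/n$, so (4) gives $|e_{\bar l}(X)|\le2r^{3/2}n^{-1/2}\|X\|$. Telescoping over the levels yields
$$\Big|r^{-3/2}\sum_le_l(X)\Big|\lesssim\Big(n^{-1/2}+\frac{\sqrt{\tau(b+b_0)}}r\Big)\|X\|.$$
By (3), $\tau b_0/r^2\lesssim m^{-2}$. The claim now follows from (2). ∎

The oracle constructed below checks (b) and (c) up to the current round, and answers zero after any failure. We verify its admissibility in C.6. On the event of Lemma 8 no failure occurs, and we work on that event.

At the birth of $\alpha$, apply Lemma 7 and (b) to obtain a light matrix $u_\alpha$, and put $Z_\alpha=Z_\alpha^\circ-u_\alpha$. We have $(\sum_\alpha\|u_\alpha\|_\star^2)^{1/2}\lesssim\bar K/r\le1/m$, and light matrices have rank $O(\sqrt r)$. The *hard matrices* $Z_\alpha$ therefore have three properties.

- **(Z1)** $Z_\alpha$ is orthogonal to all queries up to and including its birth round.
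- **(Z2)** $\|Zc\|_\star\lesssim|c|$, and $\|Zc+u\|_\star\ge|c|/12$ for every light $u$.
- **(Z3)** Lemma 8(c) holds with $Z$ in place of $Z^\circ$.

### C.3 Episodes

An *episode* on an interval $I$ of rounds owns a set of hard matrices born in $I$. For $i\in I$, let $y_i$ be the vector of their inner products with $X_i$, and put $\xi_i=(X_i,y_i)$. By (Z1), the coordinates of unborn matrices vanish, so $y_i$ is known in round $i$.

In round $i$, the episode outputs a number $f_i$, a light matrix $u_i$, and a vector $c_i$ supported on born indices. These represent the value $f_i$ and the gradient $u_i+Zc_i$. Treating $X$ and $y$ as independent variables, define
$$\ell_i(X,y)=f_i+\langle u_i,X-X_i\rangle+\langle c_i,y-y_i\rangle,\qquad\delta_{ik}=\|X_i-X_k\|.$$
The episode has *scale* $v\le1$ if, for all $i,k\in I$,
$$|f_i|+\|u_i\|_\star\lesssim v,\qquad1\lesssim|c_i|\lesssim M,\tag{E1}$$
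$$\|u_i-u_k\|_\star+|c_i-c_k|\lesssim M\delta_{ik},\qquad|\ell_k(\xi_i)-f_i|\lesssim\min\{M\delta_{ik}^2,\,v\delta_{ik}\}.\tag{E2}$$

The *jet* of a function at a point is its value together with its gradient.

**Lemma 9 (Delay).** Every interval of $m$ rounds carries an episode of scale $1/m$ that owns a single hard matrix.

*Proof.* Number the rounds $1,\dots,m$, and let the hard matrix be born in the first. By (Z3) and Lemma 7, there are a fixed $p\lesssim1/m$ and light matrices $z_i$, available in round $i$, such that
$$\|z_i\|_\star\le p,\qquad\langle z_i,X_k\rangle=y_k\quad(k\le i).$$
Put $\theta=p^2\ln(m+1)$. Let $\varphi_i$ be the odd function with
$$\varphi_i'(s)=\max\Big\{0,\ 1-\frac{\exp\big((|s|-(i-1)\theta)_+/p^2\big)-1}m\Big\}.$$
It is the identity for $|s|\le(i-1)\theta$, and it satisfies
$$|\varphi_i|\le i\theta,\qquad|\varphi_i''|\le(1-\varphi_i'+1/m)/p^2.$$
Define $g_0=0$ and
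$$g_i(X)=\langle z_i,X\rangle+\varphi_i\big(g_{i-1}(X)-\langle z_i,X\rangle\big).$$

Then $|g_i(X_k)-y_k|\le i\theta$ for $k\le i$. For $k<i$, the argument of $\varphi_i$ at $X_k$ thus lies where $\varphi_i$ is the identity. So $g_i$ and $g_{i-1}$ have the same jet at $X_k$.

The gradient $\nabla g_i=(1-\varphi_i')z_i+\varphi_i'\nabla g_{i-1}$ is light and has nuclear norm at most $p$. Its pointwise Lipschitz constant $L_i$, from the spectral to the nuclear norm, obeys
$$L_i\le\varphi_i'L_{i-1}+4p^2|\varphi_i''|\le\varphi_i'L_{i-1}+4(1-\varphi_i')+4/m.$$
By induction, $L_i\le4+4i/m\le8$.

Output $f_i=y_i-g_i(X_i)$, $u_i=-\nabla g_i(X_i)$ and $c_i=1$. These are the jets of the single function $y-g_m(X)$, which gives (E2). Since $|f_i|\le m\theta\lesssim1/m$, (E1) holds as well. ∎

### C.4 Freezing a Finished Episode

Let $F$ be a function of a matrix $X$ and a vector $\mathbf y$. Call it *$(v,p)$-regular* if $\partial_XF$ is always light, $\|\partial_XF\|_\star\lesssim v$, and between any two points
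$$\|\Delta\partial_XF\|_\star+|\Delta\partial_{\mathbf y}F|\lesssim M\big(\|\Delta X\|+|\Delta\mathbf y|/p\big).\tag{6}$$
In (6), $\Delta$ denotes the difference between the two points.

The next lemma turns the answers of an episode into a bounded function. Away from the old queries, a new scalar coordinate $\zeta$ keeps the gradient large.

**Lemma 10 (Freezing).** Suppose a finished episode of scale $v$ satisfies $|y_i-y_k|\lesssim(v/M)\delta_{ik}$. Then there are a number $p$, independent of the run, with $v/M^2\lesssim p\le v/M^2$, and a $(v,p)$-regular function $F(X,y,\zeta)$, such that:

- **(F1)** At $(\xi_i,0)$ we have $(F,\partial_XF,\partial_yF,\partial_\zeta F)=(f_i,u_i,c_i,0)$.
- **(F2)** Everywhere, $|F|\lesssim v$, $|\partial_yF|\lesssim M$ and $0\le\partial_\zeta F\le1$.
- **(F3)** Wherever $|\zeta|\le p$, either $\partial_\zeta F=1$ or $|\partial_yF|\gtrsim1$.

*Proof.*

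**Step I: A smooth seminorm.** For each pair of distinct queries, add to the pool a rank-one matrix $Y$ with $\|Y\|_\star=1$ and $\langle Y,X_i-X_k\rangle=\delta_{ik}$. Let $\mathcal Y$ consist of these matrices and of the nonzero $u_i$ and $u_i-u_k$, normalized in nuclear norm.

Choose an even $q=O(\log r)$ with $2^{q-2}\ge3\bar K^2\ge|\mathcal Y|$, and put
$$\nu_s(X,y)=\Big(\sum_{Y\in\mathcal Y}\langle Y,X\rangle^q+|y/s|^q\Big)^{1/q}\le2\|X\|+|y|/s.$$
Where $\nu_s>0$, Hölder's inequality gives
$$|D\nu_s[h]|\le\nu_s(h),\qquad|D^2\nu_s[h,h']|\le q\,\nu_s(h)\nu_s(h')/\nu_s.\tag{7}$$
Every function below depends on $X$ only through the numbers $\langle Y,X\rangle$, so its $X$-gradient is light.

**Step II: Interpolation.** At a point $\xi=(X,y)$, let $\delta_i=\nu_1(\xi-\xi_i)$, and let $k$ minimize $\delta_i$. If $\delta_k>0$, define
$$\lambda_i=\frac{\delta_i^{-q}}{\sum_j\delta_j^{-q}},\qquad P=\sum_i\lambda_i\ell_i.$$
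By (7),
$$|D\lambda_i[h]|\lesssim\frac{\lambda_i\nu_1(h)}{\delta_k},\qquad|D^2\lambda_i[h,h']|\lesssim\frac{\lambda_i\nu_1(h)\nu_1(h')}{\delta_k^2}.$$
Also $\sum_i\lambda_i\delta_i^2\le5\delta_k^2$, because each term with $\delta_i>2\delta_k$ is at most $2^{2-q}\delta_k^2$.

Put $e_i=\ell_i-\ell_k$, so that
$$e_i(\xi)=\big(\ell_i(\xi_k)-f_k\big)+\langle u_i-u_k,X-X_k\rangle+\langle c_i-c_k,y-y_k\rangle.\tag{8}$$
We have $\delta_{ik}\le\nu_1(\xi_i-\xi_k)\le2\delta_i$. So (E2) gives $|e_i(\xi)|\lesssim M\delta_i^2$ and $|De_i[h]|\lesssim M\delta_i\nu_1(h)$. Differentiating $P-\ell_k=\sum_i\lambda_ie_i$ with $k$ held fixed yields
$$|P-\ell_k|\lesssim M\delta_k^2,\quad|D(P-\ell_k)[h]|\lesssim M\delta_k\nu_1(h),\quad|D^2P[h,h']|\lesssim M\nu_1(h)\nu_1(h').\tag{9}$$

The points with $\delta_k=0$ form finitely many affine subspaces. Set $P=\ell_k$ on them, which is unambiguous by (E2). By (9), $P$ is then continuously differentiable, has the jet of $\ell_i$ at $\xi_i$, and has a Lipschitz gradient with the bound in (9).

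**Step III: Bounds near the queries.** Let $\omega=v/M$ and
$$R(\xi)=\Big(\sum_i\nu_\omega(\xi-\xi_i)^{-q}\Big)^{-1/q},$$
with $R=0$ if one of the distances vanishes. Then $R\le\min_i\nu_\omega(\xi-\xi_i)\le2R$. By (7), where $R>0$,
$$|DR[h]|\le\nu_\omega(h),\qquad|D^2R[h,h']|\lesssim\nu_\omega(h)\nu_\omega(h')/R.$$

Suppose $R\le2$. Some $j$ satisfies $\nu_\omega(\xi-\xi_j)\le4$. Since $\nu_1\le\nu_\omega$, we get $\delta_k\le4$ and $\delta_{jk}\le8$. The hypothesis of the lemma then gives
$$|y-y_k|\le4\omega+|y_j-y_k|\lesssim\omega.$$
Now (8), (E1) and (E2) give $|e_i(\xi)|\lesssim v\delta_i$ and $|\ell_k(\xi)|\lesssim v$. Using $DP=\sum_i\lambda_iD\ell_i+\sum_ie_iD\lambda_i$, we obtain
$$|P|+\|\partial_XP\|_\star\lesssim v,\qquad|\partial_yP|\lesssim M\qquad\text{on }\{R\le2\}.\tag{10}$$

**Step IV: The function.** Let $\Lambda$ be a sufficiently large power of $\log r$. Put
$$\rho=\frac1{M\Lambda},\qquad p=\frac{\rho\omega}\Lambda,\qquad\sigma(\zeta)=\int_0^\zeta\chi(|s|/p)\,ds,\qquad\psi=1-\chi(R/\rho),$$
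and define
$$F=\chi(R)\,P+\psi\,\sigma(\zeta).$$
Near $\xi_i$ we have $F=P$, which gives (F1). Property (F2) and the bound $\|\partial_XF\|_\star\lesssim v$ follow from (10) and $|\sigma|\le2p$.

For (F3), let $|\zeta|\le p$. If $R\ge2\rho$, then $\partial_\zeta F=1$. Otherwise $\chi(R)=1$ locally and $\delta_k\le4\rho$, so (9) gives
$$|\partial_yF-c_k|\lesssim M\rho+\frac p{\rho\omega}=\frac2\Lambda.$$
The implied factor does not depend on $\Lambda$. Since $|c_k|\gtrsim1$, a large $\Lambda$ gives $|\partial_yF|\ge|c_k|/2$.

It remains to check (6). Take directions $h,h'$ with $\|h_X\|,\|h'_X\|\le1$, whose vector parts have norms at most $p$ and $1$ respectively. We must show that $|D^2F[h,h']|\lesssim M$.

We have $\nu_1(h),\nu_\omega(h),\nu_1(h')\lesssim1$ and $\nu_\omega(h')\lesssim1/\omega$. By the product rule, (9) and (10),
$$|D^2(\chi(R)P)[h,h']|\lesssim\frac v\omega+M+\frac{v+Mp}\omega+M\lesssim M.$$
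For the second term, $|D\psi[h]|\lesssim M$, $|D\psi[h']|\lesssim1/p$ and $|D^2\psi[h,h']|\lesssim M/p$. Together with $|\sigma|\le2p$, $|\sigma'|\le1$ and $|\sigma''|\lesssim1/p$, these give $|D^2(\psi\sigma)[h,h']|\lesssim M$. ∎

### C.5 Chaining Episodes

Run $J$ episodes of scale $v$ on consecutive intervals $I_1,\dots,I_J$, with disjoint sets of hard matrices. Assume that each satisfies the hypothesis of Lemma 10.

When episode $t$ ends, freeze it to obtain $F_t(X,y^{(t)},\zeta_t)$. The coordinate $\zeta_t$ belongs to one additional hard matrix, born in the last round of $I_t$. Let $\mathbf y$ collect all $y^{(t)}$ and $\zeta_t$, and write $\zeta_{\ge t}=(\zeta_t,\dots,\zeta_J)$. Define
$$W_t=\Big(1-\chi\Big(\frac{|\zeta_{t-1}|}{2v}\Big)\Big)\chi\Big(\frac{|\zeta_{\ge t}|}v\Big),\qquad\kappa(\zeta)=\int_0^\zeta\min\Big\{\frac{|s|}p,1\Big\}\chi\Big(\frac{|s|}{4v}\Big)\,ds,$$
where the first factor of $W_1$ is omitted. For a suitable $B\lesssim1$, put
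$$\Phi(X,\mathbf y)=\sum_{t=1}^JW_tF_t+B\sum_{t=1}^J\kappa(\zeta_t).$$

**Lemma 11 (Chaining).**

(a) $\Phi$ is $(v,p)$-regular, $|\Phi|\lesssim Jv$, and $|\partial_{\mathbf y}\Phi|\lesssim M+\sqrt J$.

(b) At every query in $I_1\cup\dots\cup I_J$, $|\partial_{\mathbf y}\Phi|\gtrsim1$.

(c) The jet of $\Phi$ at such a query can be computed in the round of that query, and $\partial_{\mathbf y}\Phi$ is supported there on born indices.

*Proof.* (a) If $W_s>0$ and $t<s$, then $|\zeta_{\ge t}|\ge|\zeta_{s-1}|>2v$, so $W_t=0$. Wherever $W_t$ vanishes, so do its derivatives. At each point, therefore, at most one term $W_tF_t$ contributes.

The first and second derivatives of $W_t$ have Euclidean norms $O(1/v)$ and $O(1/v^2)$. For directions $h,h'$ as in Step IV above, Lemma 10 gives
$$|D^2(W_tF_t)[h,h']|\lesssim\frac pv+\frac{Mp}v+\frac{v+Mp}v+M\lesssim M.$$
The second sum has a diagonal Hessian with entries $\lesssim1/p$. This proves (6). The other bounds follow from Lemma 10, $|\kappa|\le8v$ and $0\le\kappa'\le1$.

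(b) By (F2), the $\zeta$-gradient of $\sum_tW_tF_t$ has norm at most some $B_0\lesssim1$. Take $B=B_0+1$.

At a query we have $\zeta_J=0$ by (Z1). Let $t$ be the least index such that $|\zeta_s|<4v$ for all $s\ge t$. The first factor of $W_t$ then equals $1$. There are two cases.

- If $|\zeta_{\ge t}|\ge p$, the vector $(\kappa'(\zeta_s))_{s\ge t}$ has norm at least $1$. Hence $|\partial_\zeta\Phi|\ge B-B_0=1$.
- If $|\zeta_{\ge t}|<p$, then $W_t=1$ and $\nabla W_t=0$. Hence $\partial_{y^{(t)}}\Phi=\partial_yF_t$ and $\partial_{\zeta_t}\Phi\ge\partial_\zeta F_t$. Apply (F3).

(c) At a query in $I_t$, (Z1) gives $\zeta_s=0$ for all $s\ge t$. The terms $W_sF_s$ with $s>t$ therefore vanish in a neighbourhood of the query. The functions $F_s$ with $s<t$ have already been built.

By (F1), the jet of $F_t$ at the query is the current output of episode $t$, whatever happens later. Finally, $\partial_{\zeta_s}\Phi=0$ for $s\ge t$. This follows from (F1), from $\kappa'(0)=0$, and from the fact that all weights are even in each $\zeta_s$. ∎

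### C.6 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.*

**Step I: Induction on scales.** We claim that for $j=0,\dots,H-3$, every interval of $\tau_j=mM^j$ rounds carries an episode of scale $v_j=M^{j+3}/m$. Lemma 9 gives the case $j=0$.

For $j<H-3$, chain $M$ episodes of level $j$, and output the jets of $\Phi$. Lemma 11(c) makes this an episode. On the combined interval, (Z3) gives
$$|\mathbf y_i-\mathbf y_k|\lesssim\frac{M^{(j+1)/2}}m\,\delta_{ik}\le\frac{v_j}{M^2}\,\delta_{ik}\lesssim p\,\delta_{ik}.\tag{11}$$
In particular, Lemma 10 applies to each of the $M$ episodes. Lemma 11(a) and (b) give (E1) at scale $Mv_j=v_{j+1}$.

Along the segment between two queries, (6) and (11) give the gradient bound in (E2) and the remainder bound $M\delta_{ik}^2$. The bounds on first derivatives give the other remainder bound, since $v_j\delta_{ik}+Mp\,\delta_{ik}\lesssim v_j\delta_{ik}$.

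There are fewer than $H$ levels, so all implied exponents depend only on $H$. This proves the claim.

**Step II: The objective.** Level $H-3$ has scale $1$ and duration $\tau_\star$. By (Z3), its episodes satisfy the hypothesis of Lemma 10. Chain $J=\bar K/\tau_\star$ of them, and define
$$f_0(X)=\Phi\big(X,(\langle Z_\alpha,X\rangle)_\alpha\big).$$

The construction uses $O(\bar K)$ hard matrices, with birth rounds fixed in advance. Lemma 7 is used $O(\bar K)$ times, and freezing adds at most $\bar K^2$ rank-one matrices per level. The pool therefore has size $O(\bar K^2)$, as required.

By (Z2) and duality, $|(\langle Z_\alpha,X\rangle)_\alpha|\lesssim\|X\|$ for *all* matrices $X$. Here $p\gtrsim M^{-2}$. Lemma 11 and (Z2) thus give
$$\|\nabla f_0(X)-\nabla f_0(Y)\|_\star\lesssim M^3\|X-Y\|,\qquad|f_0|\lesssim J,\qquad\|\nabla f_0(X_k)\|_\star\gtrsim1\quad(k\le\bar K).\tag{12}$$

The constants in (12) are known in advance. Rescaling the argument and the values of the objective preserves $T$ and Definition 1. We may therefore assume that $L$ exceeds the smoothness bound in (12) by $1$, and that $\varepsilon\le1$ is half the gradient bound. Then $L\lesssim M^3$ and $\varepsilon\gtrsim1$. Distinct queries are at Frobenius distance at least
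$$\gamma:=2^{-w}\varepsilon/L\ge2^{-w}/r.$$

**Step III: Rounding the answers.** In round $k$, the adversary can compute $f_0(X_k)$ and $\nabla f_0(X_k)=Z^\circ c+u$. Here $u$ is light, and $|c|,\|u\|_\star\le r$.

Round $c$, and the two balanced SVD factors of $u$, to multiples of $2^{-w}r^{-10}$. The oracle returns $f_0(X_k)$ and the rounded gradient. On a repeated query it repeats its earlier answer. A rounded pair takes $O(r\bar K^2(w+\log r))$ bits to describe, so the oracle is admissible.

Fix an outcome on which the conclusions of Lemma 8 hold. The rounding errors $E_k$ in the gradients satisfy $\|E_k\|_2\le2^{-w}r^{-3}$. Summing over distinct queries, define
$$f(X)=f_0(X)+\sum_k\chi\big(5\|X-X_k\|_2/\gamma\big)\,\langle E_k,X-X_k\rangle.$$
The added terms have disjoint supports and values $O(1)$. Their smoothness constants, from the spectral to the nuclear norm, are $O(r\|E_k\|_2/\gamma)=O(1/r)$.

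Hence $f$ satisfies Assumption 2, and its exact values and gradients at the queries are the oracle's answers. The method is deterministic, so it makes the same queries when run on $f$. All of them have $\|\nabla f(X_k)\|_\star>\varepsilon$.

**Step IV: Conclusion.** The method fails on $f$, so $f$ must violate Assumption 1. Therefore $\Delta<2\sup|f|\lesssim J$. By (2),
$$T=\frac{L\Delta}{\varepsilon^2}\lesssim M^3J\le M^3\Big(1+\frac{2KM^3}{m^2}\Big)\lesssim M^6\Big(1+\frac KS\Big).$$
Since $M^6\le S^{3/H}\le S^\eta$, the theorem follows. ∎

*Proof of Corollary 6.* If $K\ge TS$, the lower bound is immediate. Otherwise $K+S\le2TS$, so Theorem 5 applies, and rearranging it gives the lower bound.

Theorem 2 gives $K=O(T(d/b)^{2/3})$. It remains to recall the blockwise bound $K=O(nT)$. In Algorithm 1, replace steps 2–4 by
$$U=n^{-1/2}\big[\operatorname{polar}(G^k_1),\dots,\operatorname{polar}(G^k_n)\big],$$
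where $G_j^k$ is the shard of worker $j$. Then $\|U\|\le1$, $\|U\|_2\le\sqrt{r/n}$ and $\langle G^k,U\rangle\ge\|G^k\|_\star/\sqrt n$. So (1) holds with $\delta=n^{-1/2}$, and the method stops within $4nT$ steps. ∎

## D Limitations

The lower bound is for deterministic methods. For a randomized method, the hard function would depend on its coins, and we do not know whether randomization can improve the exponent. The two bounds differ by a factor $S^\eta(\log r)^C$, and the lower bound needs square, column-sharded matrices of polynomially large size. We do not determine the optimal sample complexity with stochastic gradients. Peel-Muon has not been tested experimentally.
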